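# A SHORT PROOF OF LINEAR CONVERGENCE FOR THE DELAYED PROXIMAL GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the convergence theorem of Feyzmahdavian, Aytekin and Johansson for the delayed proximal gradient method, with the original step-size range, convergence factor and residual error. One comparison of two quadratics bounds the second moment of the sampled gradient, with no use of co-coercivity or Young's inequality. A direct induction then handles the delays, with no auxiliary result on sequences. We also show that convexity of the components, which the original proof uses but the original statement omits, cannot be dropped. Without it the stated bound is false, but it holds once the initial error is multiplied by the condition number.

***Index Terms***— Incremental gradient, time-varying delays, Moreau envelope.

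## 1. INTRODUCTION

When training data are spread over $M$ machines, a learning task typically takes the form

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=\frac1M\sum_{m=1}^M f_m(x), \tag{1}$$

and the component gradients reach the server late. Early analyses of this setting assumed bounded gradients [2, 3]. Feyzmahdavian, Aytekin and Johansson [1] avoided that assumption by taking the gradient step from the outdated iterate and averaging the result with the current one. They proved linear convergence to a neighborhood of the optimum for step-sizes that do not depend on the delay.

Their method has since been combined with variance reduction [4], and their lemma on delayed sequences has been extended to unbounded delays [5]. Meanwhile, the analysis of stochastic gradient methods without delays has been streamlined [6–8]. We know of no published simplification of the proof in [1], but one can be assembled from these later works. We therefore compare our argument with both.

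Our proof rests on two observations. First, a convex component lies between its tangent plane at the optimum and a parabola at the point where it is sampled. Adding the same quadratic to both bounds and minimizing gives exactly the gradient estimate that the theorem needs. Second, the objective gap minus the residual error is a convex function that contracts in expectation under a gradient step. Averaging and delay can then be handled together.

Section 2 recalls the method and determines which assumptions its guarantee requires. Section 3 states the theorem, Section 4 compares the proofs, and Section 5 concludes. The proofs are in the Appendix.

### 1.1. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb N_0$ for the nonnegative integers. A function $\phi$ is $L$-smooth if $\nabla\phi$ is $L$-Lipschitz. Integrating its gradient along a segment gives

$$\phi(y+d)\le \phi(y)+\langle\nabla \phi(y),d\rangle+\frac L2\|d\|^2,\qquad y,d\in\mathbb R^n. \tag{2}$$

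The function $f$ is $\mu$-strongly convex, with $\mu>0$, if

$$f(y+d)\ge f(y)+\langle\nabla f(y),d\rangle+\frac \mu2\|d\|^2,\qquad y,d\in\mathbb R^n. \tag{3}$$

Its minimizer and minimum value are denoted by $x^*$ and $f^*$. Our only other tool is completing the square:

$$\min_{d}\Big\{\langle v,d\rangle+\frac c2\|d\|^2\Big\}=-\frac{\|v\|^2}{2c},\qquad c>0. \tag{4}$$

## 2. CONVERGENCE RATE WITHOUT CONVEX COMPONENTS

Given $x(0)\in\mathbb R^n$ and $\theta\in(0,1]$, the method of [1] is

$$\begin{aligned}
s(t)&=x(t-\tau(t))-\alpha\nabla f_{i(t)}\big(x(t-\tau(t))\big),\\
x(t+1)&=(1-\theta)x(t)+\theta s(t),
\end{aligned} \tag{5}$$

where the indices $i(t)$ are independent and uniform on $\{1,\dots,M\}$. As in [1], the delay is an arbitrary fixed function $\tau:\mathbb N_0\to\mathbb N_0$ with $\tau(t)\le\tau_{\max}$. In case a delay reaches back before time zero, we set $x(k)=x(0)$ for $k<0$.

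Two assumptions are listed in [1]:

- **A1)** Every component $f_m$ is $L_m$-smooth.
- **A2)** The average $f$ is $\mu$-strongly convex.

Throughout, $L$ stands for $L_{\max}=\max_m L_m$. Thus (2) holds for every $f_m$ and for $f$, and $\mu\le L$. For a step-size $\alpha\in(0,\mu/L^2)$, put

$$\sigma^2=\frac1M\sum_{m=1}^M\|\nabla f_m(x^*)\|^2,\qquad \delta=2\alpha(\mu-\alpha L^2),$$

and note that $0<\delta\le\mu^2/(2L^2)<1$. The convergence factor and residual error of [1] are

$$\rho=(1-\theta\delta)^{\frac1{1+\tau_{\max}}},\qquad \epsilon=\frac{\alpha^2L\sigma^2}{\delta}. \tag{6}$$

These two assumptions alone give the following guarantee, proved in Section 6.2.

**Proposition 1** *Under A1) and A2), for every $\alpha\in(0,\mu/L^2)$ and $t\in\mathbb N_0$,*

$$\mathbb E[f(x(t))]-f^*\le\frac L\mu\,\rho^t\big(f(x(0))-f^*\big)+\epsilon .$$

The bound in [1, Theorem 2] is the same inequality without the factor $L/\mu$. It does not follow from A1) and A2), even when there are no delays.

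**Example 1** *Let $n=M=2$, and let the two components be*

$$\tfrac12x_1^2+3x_2^2\pm6x_1x_2 .$$

*Both Hessians have eigenvalues $10$ and $-3$, so $L=10$. The average is $f(x)=\frac12x_1^2+3x_2^2$, so $\mu=1$, $x^*=0$ and $f^*=\epsilon=0$. Take $\theta=1$, $\tau_{\max}=0$ and $x(0)=(1,0)$. Then $x(1)=(1-\alpha,\mp6\alpha)$, and for every admissible step-size,*

$$f(x(1))=\tfrac12(1-2\alpha+217\alpha^2)>\tfrac12(1-2\alpha+200\alpha^2)=\rho f(x(0)).$$

The missing hypothesis is convexity of each $f_m$, which is invoked explicitly in the proof in [1, Section 6.1]. We include it in the statement below.

## 3. LINEAR CONVERGENCE OF THE DELAYED PROXIMAL GRADIENT METHOD

We need convexity of the components only at the optimum, a condition called $x^*$-convexity in [8]:

- **A3)** $f_m(x)\ge f_m(x^*)+\langle\nabla f_m(x^*),x-x^*\rangle$ for all $x$ and $m$.

Convex components satisfy A3). The main theorem of [1], with all its constants, is then as follows.

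**Theorem 2** *Assume A1)–A3). Let $\theta\in(0,1]$, $\alpha\in(0,\mu/L^2)$, and $0\le\tau(t)\le\tau_{\max}$ for all $t$. Then the iterates of (5) satisfy*

$$\mathbb E[f(x(t))]-f^*\le\rho^t\big(f(x(0))-f^*\big)+\epsilon,\qquad t\in\mathbb N_0, \tag{7}$$

*where $\rho$ and $\epsilon$ are given by (6), that is,*

$$\rho=\Big(1-2\alpha\mu\theta\Big(1-\frac{\alpha L^2}{\mu}\Big)\Big)^{\frac1{1+\tau_{\max}}},\qquad
\epsilon=\frac{\alpha L}{2M(\mu-\alpha L^2)}\sum_{m=1}^M\|\nabla f_m(x^*)\|^2 .$$

The entire proof consists of Lemma 3 and Section 6.1. It uses neither Proposition 1 nor any cited result.

## 4. COMPARISON WITH EARLIER PROOFS

The proof in [1] splits the sampled gradient into $\nabla f_m(y)-\nabla f_m(x^*)$ and $\nabla f_m(x^*)$, and separates the two parts by Young's inequality. The first part is converted to an inner product by co-coercivity, then to $\|\nabla f(y)\|^2$, and then to the objective gap. Each conversion cites a different theorem. The resulting recursion is solved by a separate lemma on sequences with a delayed maximum and an additive term.

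The shortest route that we can assemble from later work replaces part of this chain by the bound

$$\frac1M\sum_{m=1}^M\|\nabla f_m(y)\|^2\le4L\big(f(y)-f^*\big)+2\sigma^2 \tag{8}$$

of [6, Lemma 2.4] and [7]. There, (8) is obtained in two stages. One first establishes the co-coercivity estimate known as expected smoothness, and then applies the same splitting and Young's inequality. The sequence lemma is still needed afterwards.

Our proof reaches (8) in one stage. It never forms a difference of gradients, so the splitting, Young's inequality and co-coercivity all disappear. The constants $4L$ and $2$ come from the minimum values of two quadratics. The sequence lemma is replaced by one displayed induction step with no additive term.

Several ingredients are borrowed:

- The two-sided bound (10) is also the starting point of the usual proof of expected smoothness [9, Lemma A.1].
- Adding a quadratic and minimizing is the operation that defines the Moreau envelope [10]. Envelopes of the total objective have been used to track stochastic gradient methods [11, 12]. We have not seen the envelope comparison used to prove (8).
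- Combining (2) with the Polyak–Łojasiewicz inequality (12) is standard [8, 13], as is subtracting the fixed point of an affine recursion.
- Convexity is applied to the averaging step as in [1]. Bounding both terms of the recursion at the oldest time is the idea behind [5, Lemma 3.3].
- The one-step distance estimate used for Proposition 1 is classical [14].

## 5. CONCLUSIONS

The guarantee for the delayed proximal gradient method follows from the basic inequalities of smoothness and convexity by minimizing quadratics and applying one induction. No constant is lost, and the components need to be convex only at the optimum. For arbitrary smooth components the original bound can fail, but its convergence factor and residual error remain valid.

## 6. APPENDIX

We begin with a single step without delay. Define the convex function

$$W(x)=f(x)-f^*-\epsilon .$$

**Lemma 3** *Under the assumptions of Theorem 2, if $y\in\mathbb R^n$ is fixed and $i$ is uniform on $\{1,\dots,M\}$, then*

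$$\mathbb E\big[W(y-\alpha\nabla f_i(y))\big]\le(1-\delta)W(y). \tag{9}$$

**Proof:** Write $g=\nabla f_i(y)$ and $b=\nabla f_i(x^*)$, so that $\mathbb E[g]=\nabla f(y)$, $\mathbb E[b]=0$ and $\mathbb E\|b\|^2=\sigma^2$. By A3) and (2), for every $d$,

$$f_i(x^*)+\langle b,y+d-x^*\rangle\le f_i(y+d)\le f_i(y)+\langle g,d\rangle+\frac L2\|d\|^2. \tag{10}$$

Add $\frac L2\|d\|^2$ to the two outer expressions and minimize each over $d$. By (4),

$$f_i(x^*)+\langle b,y-x^*\rangle-\frac{\|b\|^2}{2L}\le f_i(y)-\frac{\|g\|^2}{4L}. \tag{11}$$

Taking expectations gives $\mathbb E\|g\|^2\le4L(f(y)-f^*)+2\sigma^2$. Likewise, minimizing both sides of (3) over $d$ gives

$$f^*\ge f(y)-\frac{\|\nabla f(y)\|^2}{2\mu}. \tag{12}$$

Apply (2) to $f$ with $d=-\alpha g$, and insert these two bounds:

$$\begin{aligned}
\mathbb E[f(y-\alpha g)]&\le f(y)-\alpha\|\nabla f(y)\|^2+\frac{\alpha^2L}2\,\mathbb E\|g\|^2\\
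&\le f(y)-(2\alpha\mu-2\alpha^2L^2)\big(f(y)-f^*\big)+\alpha^2L\sigma^2\\
&=f(y)-\delta W(y).
\end{aligned}$$

The equality uses $\alpha^2L\sigma^2=\delta\epsilon$. Subtracting $f^*+\epsilon$ yields (9). $\square$

### 6.1. Proof of Theorem 2

Let $D=f(x(0))-f^*\ge0$. We show that $\mathbb E[W(x(k))]\le\rho^kD$ for every integer $k$, which gives (7). For $k\le0$ this holds because $W(x(k))\le D$ and $\rho^k\ge1$.

Suppose that it holds for all $k\le t$, where $t\ge0$. The index $i(t)$ is independent of $x(t-\tau(t))$, so (9) applies conditionally on that iterate. Together with the convexity of $W$, this gives

$$\begin{aligned}
\mathbb E[W(x(t+1))]&\le(1-\theta)\,\mathbb E[W(x(t))]+\theta(1-\delta)\,\mathbb E[W(x(t-\tau(t)))]\\
&\le(1-\theta\delta)\,\rho^{\,t-\tau_{\max}}D=\rho^{\,t+1}D .
\end{aligned}$$

The second inequality holds because both coefficients are nonnegative and both expectations are at most $\rho^{\,t-\tau_{\max}}D$. The equality is the definition of $\rho$. $\square$

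### 6.2. Proof of Proposition 1

Let $\Phi(y)=\frac L2\|y-x^*\|^2$, and keep $g$ and $b$ as above. By A1),

$$\mathbb E\|g\|^2\le2\,\mathbb E\|g-b\|^2+2\sigma^2\le4L\Phi(y)+2\sigma^2 .$$

Adding the two instances of (3) between $y$ and $x^*$ gives $\langle\nabla f(y),y-x^*\rangle\ge\mu\|y-x^*\|^2$. Hence

$$\begin{aligned}
\mathbb E[\Phi(y-\alpha g)]&=\Phi(y)-\alpha L\langle\nabla f(y),y-x^*\rangle+\frac{\alpha^2L}2\,\mathbb E\|g\|^2\\
&\le\Phi(y)-\delta\big(\Phi(y)-\epsilon\big).
\end{aligned}$$

So (9) holds with the convex function $\Phi-\epsilon$ in place of $W$. The induction of Section 6.1, with $D=\Phi(x(0))$, gives

$$\mathbb E[\Phi(x(t))]\le\rho^t\,\Phi(x(0))+\epsilon .$$

Finally, (2) and (3) at $y=x^*$ show that $f-f^*\le\Phi\le\frac L\mu(f-f^*)$, and the claim follows. $\square$
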